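# Spectral-Norm Precision Matrix Estimation for Short Compositional Vectors Requires a Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compositional data determine the precision matrix of latent absolute abundances only through a Schur complement, the compositional precision matrix. For multiple compositional vectors, existing error bounds have an estimation part, logarithmic in the total dimension $p$, and an identification part, small when every vector is long. We show that the logarithmic rates fail for short vectors even when the target is the identifiable compositional precision matrix. We consider Gaussian log-abundances, vectors of common length $m$, and the usual $\ell_q$-sparse class with bounded eigenvalues, matrix $\ell_1$-bound at least 14 and sparsity radius at least a constant multiple of $m^{1-q}$. The minimax spectral-norm rate is then $\min\{1,\sqrt{p/n}\}$, the same as without sparsity, and consistency in the matrix $\ell_1$-norm requires $n/p^2\to\infty$. This includes bounded-degree networks with condition number arbitrarily close to one. The key step represents a dense spiked model exactly as a marginal of a bounded-degree, well-conditioned graphical model of linear size. For bounded degree, the Frobenius rate stays logarithmic in $p$. If the $\ell_1$-bound is dropped and there are at least $n^3$ vectors of fixed length, the entrywise rate can be an arbitrarily small power of $(\log p)/n$, and we find its exponent to first order as the degree grows.

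*Key words and phrases:* Compositional data analysis, expander graphs, latent variables, minimax lower bounds, precision matrix estimation.

## 1. Introduction

A compositional vector records the shares of its components and conceals their total. Each further vector measured on the same sample conceals a further total. Some studies involve a few long vectors, such as bacterial and fungal profiles. Others involve many short ones, such as the isoform proportions of individual genes. Network inference then faces two distinct questions: (i) how much of the latent precision matrix is determined by the observed distribution; and (ii) how many samples are needed to learn the part that is determined. This paper concerns the second question.

For a single compositional vector, methods based on the centered log-ratio transformation (Kurtz et al., 2015) and on penalized likelihood (Fang et al., 2017) came first. Zhang, Wang and Lin (2025) related the latent precision matrix $\boldsymbol\Omega_0$ to an identifiable compositional precision matrix $\boldsymbol\Omega_c$. In sufficiently high dimension, their estimator attains the rates known for unconstrained data (Cai, Liu and Zhou, 2016). For multiple vectors, Fang (2023) proposed a likelihood method, and Zhang, Fang and Hu (2026) proposed Amcoda, whose entrywise error is of order at most
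$$
M\sqrt{\frac{\log p}{n}}+\frac{M^2\sqrt p}{p_d}. \tag{1.1}
$$
Here $p$ is the total dimension, $p_d$ is the length of the shortest vector and $M$ bounds $\|\boldsymbol\Omega_0\|_1$. They interpret the two terms as the cost of estimating $\boldsymbol\Omega_c$ and the cost of passing from $\boldsymbol\Omega_c$ to $\boldsymbol\Omega_0$. When the second term is negligible, their Theorem 2 gives rates in four matrix norms.

The bound (1.1), however, is informative only when $p_d$ is much larger than $\sqrt p$. For short vectors, $\boldsymbol\Omega_0$ need not be identifiable. The natural improvement would therefore remove the length condition and retain the logarithmic rates for $\boldsymbol\Omega_c$. This looks plausible for bounded-degree, well-conditioned networks, which have $O(p)$ parameters and exponentially decaying correlations (Demko, Moss and Smith, 1984).

A related question arises for graphical models with hidden nodes. Chandrasekaran, Parrilo and Willsky (2012) require $n\gtrsim p$, and Wainwright (2012) called for minimax lower bounds in that setting. One hidden node adjacent to all observed nodes produces a dense spike, whose detection is known to require $n\gtrsim p$ (Onatski, Moreira and Hallin, 2013). That example is unavailable here, because a concealed total of a short vector has few neighbors.

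In this paper, we determine how far the improvement is possible when the log-abundances are Gaussian and the vectors have a common length that is small relative to the sparsity radius. In the spectral norm, sparsity gives no gain in rate. In the matrix $\ell_1$-norm, the sample complexity is quadratic in $p$. In the entrywise norm, the first term of (1.1) can also fail. For exactly sparse networks, the Frobenius bound survives up to a logarithm. Our main tool is a bounded-degree network whose observed marginal is exactly a dense spiked model. We know of no earlier linear lower bound of this kind in which the condition number and all degrees, including those of hidden nodes, are bounded.

Section 2 sets up the model and presents the constructions. Section 3 states the minimax results, and Section 4 discusses their scope. All proofs are given in the Supplementary Material at the end of the paper.

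## 2. Methods

### 2.1 Preliminaries

For a matrix $\mathbf A$, we write $\|\mathbf A\|_1$, $\|\mathbf A\|_2$, $\|\mathbf A\|_{\max}$ and $\|\mathbf A\|_{\rm F}$ for the maximum absolute column sum and the spectral, entrywise and Frobenius norms. Its Moore–Penrose inverse is $\mathbf A^+$.

There are $d\ge2$ compositional vectors, each of length $m\ge2$, and $p=md$. We call the coordinates of one vector a *block*. The log-basis vector is $\boldsymbol Y\sim N(\mathbf 0,\boldsymbol\Omega_0^{-1})$, and the observation $\boldsymbol X$ is obtained by normalizing $\exp(\boldsymbol Y)$ within each block. Put
$$
\mathbf R=\mathrm{diag}(\mathbf 1_m,\ldots,\mathbf 1_m),\qquad \mathbf G=\mathbf I_p-\mathbf R\mathbf R^\top/m,
$$
and let $\mathcal V$ be the range of $\mathbf G$. Observing $\boldsymbol X$ is equivalent to observing $\boldsymbol Z=\mathbf G\log\boldsymbol X=\mathbf G\boldsymbol Y$. The data are $n$ independent copies of $\boldsymbol Z$.

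Let $\boldsymbol\Sigma_c=\mathbf G\boldsymbol\Omega_0^{-1}\mathbf G$ and $\boldsymbol\Omega_c=\boldsymbol\Sigma_c^+$. Proposition 1 of Zhang, Fang and Hu (2026) states that
$$
\boldsymbol\Omega_c=\boldsymbol\Omega_0-\boldsymbol\Omega_0\mathbf R(\mathbf R^\top\boldsymbol\Omega_0\mathbf R)^{-1}\mathbf R^\top\boldsymbol\Omega_0,\qquad \boldsymbol\Sigma_c\boldsymbol\Omega_c=\mathbf G, \tag{2.1}
$$
and that the eigenvalues of $\boldsymbol\Omega_c$ on $\mathcal V$ lie between the extreme eigenvalues of $\boldsymbol\Omega_0$. Completing the square in (2.1) gives
$$
\boldsymbol y^\top\boldsymbol\Omega_c\boldsymbol y=\min_{\boldsymbol z\in\mathcal V^\perp}(\boldsymbol y+\boldsymbol z)^\top\boldsymbol\Omega_0(\boldsymbol y+\boldsymbol z). \tag{2.2}
$$
We use their parameter class. For $0\le q<1$ and $r>1$,
$$
\mathcal U_{q,r}(s,M)=\Big\{\boldsymbol\Omega=(\omega_{ij}):\ \max_j\sum_i|\omega_{ij}|^q\le s,\ \ \|\boldsymbol\Omega\|_1\le M,\ \ r^{-1}\mathbf I\preceq\boldsymbol\Omega\preceq r\mathbf I\Big\}.
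$$
When $q=0$, the integer $s$ bounds the number of nonzero entries in a column. For two members of the class, $\boldsymbol\Omega_c'-\boldsymbol\Omega_c=\boldsymbol\Omega_c'(\boldsymbol\Omega_0^{-1}-\boldsymbol\Omega_0'^{-1})\boldsymbol\Omega_c$. Hence
$$
\|\boldsymbol\Omega_c'-\boldsymbol\Omega_c\|\le r^4\|\boldsymbol\Omega_0'-\boldsymbol\Omega_0\| \tag{2.3}
$$
in both the spectral and the Frobenius norm.

We study the minimax risks
$$
\mathcal R_\alpha=\inf_{\widehat{\boldsymbol\Omega}}\ \sup_{\boldsymbol\Omega_0\in\mathcal U_{q,r}(s,M)}E\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_c\|_\alpha,\qquad \alpha\in\{2,1,\max\}.
$$
These contain no identification error, since $\boldsymbol\Omega_c$ is a function of the observed distribution. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $r$.

### 2.2 Sparse networks with dense marginals

Let $\boldsymbol\Psi\succ0$ be indexed by observed nodes $O$ and hidden nodes $L$. The precision matrix of the observed marginal of $N(\mathbf 0,\boldsymbol\Psi^{-1})$ is the Schur complement
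$$
\mathrm{Sc}(\boldsymbol\Psi)=\boldsymbol\Psi_{OO}-\boldsymbol\Psi_{OL}\boldsymbol\Psi_{LL}^{-1}\boldsymbol\Psi_{LO}.
$$
Our main construction is the following (proved in Supplementary Text S1).

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$, $0\le\theta\le\varepsilon/2$, and let $N$ be a power of two. There is a symmetric matrix $\boldsymbol\Psi$ with $N$ observed and $N-1$ hidden nodes such that*

*(a) each row has at most $C_0\varepsilon^{-4}$ nonzero entries;*

*(b) $\|\boldsymbol\Psi-\mathbf I\|_2\le\varepsilon$ and $\|\boldsymbol\Psi-\mathbf I\|_1\le6+3\sqrt2$;*

*(c) $\mathrm{Sc}(\boldsymbol\Psi)=\mathbf I_N+\theta\,\mathbf 1_N\mathbf 1_N^\top/N$.*

The marginal in (c) is exchangeable, so it retains no trace of the graph. The construction starts from the fact that the range of an expander's Laplacian is the zero-sum hyperplane. A hidden layer acting through that Laplacian can therefore absorb everything except a mean. The mean of the hidden layer is itself left unconstrained, so we control it with another layer of half the size, and continue.

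Halving recursions with expanders are familiar from superconcentrators and linear-time codes (Pippenger, 1977; Spielman, 1996). The fact that the averaging projection of an expander is a norm limit of sparse matrices underlies the counterexamples of Higson, Lafforgue and Skandalis (2002). Proposition 1 gives an exact representation with a fixed degree.

A second, more elementary construction lets one observed node depend on many others through a hidden tree (proved in Supplementary Text S2). Hidden nodes were used to simulate circuits in discrete models by Bogdanov, Mossel and Vadhan (2008).

**Proposition 2.** *Let $B\ge2$ and $\ell\ge0$ be integers, $N=B^\ell$, $0<\rho<1$ and $0\le b\le\rho^{\ell+1}$. There is a symmetric matrix $\boldsymbol\Psi$ of order at most $2N$, with observed nodes $0,1,\ldots,N$, such that*

*(a) each row has at most $2B+1$ nonzero entries, and all eigenvalues lie in $[(1-\rho)^2,(1+\rho)^2]$;*

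*(b) under $N(\mathbf 0,\boldsymbol\Psi^{-1})$,*
$$
y_0=bN^{-1/2}(y_1+\cdots+y_N)+\sigma\zeta,
$$
*where $y_1,\ldots,y_N,\zeta$ are independent standard normal variables and $1\le\sigma^2\le\sigma^2+b^2\le(1-\rho)^{-2}$;*

*(c) row $0$ of $\boldsymbol\Psi-\mathbf I$ has absolute sum $b\rho^{-\ell}$, and $\|\boldsymbol\Psi-\mathbf I\|_1\le3$ if $\rho=B^{-1/2}$.*

To transfer these networks to compositions, we let block means act as hidden nodes (proved in Supplementary Text S3).

**Lemma 1.** *Let $\boldsymbol\Psi\succ0$ have at most $D$ nonzero entries per row. Assign its nodes to distinct blocks. For each node $i$, choose a unit vector $\boldsymbol w_i$ supported on its block, constant on that block if $i\in L$ and summing to zero if $i\in O$. Let $\mathbf W=(\mathbf W_O,\mathbf W_L)$ have these columns, and set*
$$
\boldsymbol\Omega_0=\mathbf I_p+\mathbf W(\boldsymbol\Psi-\mathbf I)\mathbf W^\top.
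$$
*Then*

*(a) every eigenvalue of $\boldsymbol\Omega_0$ is $1$ or an eigenvalue of $\boldsymbol\Psi$;*

*(b) $\boldsymbol\Omega_0$ has at most $mD$ nonzero entries per column, and*
$$
\|\boldsymbol\Omega_0\|_1\le1+\max_i\sqrt m\,\|\boldsymbol w_i\|_\infty\sum_j|(\boldsymbol\Psi-\mathbf I)_{ij}|;
$$

*(c) $\boldsymbol\Omega_c=\mathbf G+\mathbf W_O\{\mathrm{Sc}(\boldsymbol\Psi)-\mathbf I\}\mathbf W_O^\top$.*

## 3. Theoretical properties

We take the four norms in turn, beginning with the main result (proved in Supplementary Text S4).

**Theorem 1.** *For every $r>1$ there is a constant $C_r$ such that the following holds. If $0\le q<1$, $M\ge14$ and $s\ge C_rm^{1-q}$, then for all $n\ge1$ and $m,d\ge2$,*
$$
\mathcal R_2\asymp\min\Big\{1,\sqrt{\frac pn}\Big\}.
$$

The upper bound is attained by inverting the sample covariance matrix after clipping its eigenvalues, which makes no use of sparsity. For fixed $m$, the theorem applies with fixed $s$ and $M$, and $r$ may be arbitrarily close to one.

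The loss is caused by compositional sampling. If $\boldsymbol Y$ were observed and $M$ were fixed, then $\boldsymbol\Omega_0$ could be estimated at the spectral rate $s\{(\log p)/n\}^{(1-q)/2}$ (Cai, Liu and Luo, 2011). By (2.3), so could $\boldsymbol\Omega_c$. With $s\asymp m^{1-q}$, absolute abundances thus give consistency once $n\gg m^2\log p$, whereas compositions require $n\gg p$. There is a gap whenever $m\ll\sqrt{p/\log p}$. Up to the logarithm, this is the range of lengths that (1.1) leaves uncovered.

The spectral bound in Theorem 2 of Zhang, Fang and Hu (2026) contains a factor $\sqrt p$. Under their assumptions it can be deleted, because $\|\mathbf A\|_2\le\|\mathbf A\|_1$ for symmetric $\mathbf A$. Theorem 1 shows that for short vectors and $q=0$, no estimator avoids it.

The same proof has two further consequences. Let $\mathcal I(\boldsymbol\Omega_0)$ be the set of matrices in $\mathcal U_{q,r}(s,M)$ that give the same observed distribution as $\boldsymbol\Omega_0$.

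**Corollary 1.** *(a) Under the assumptions of Theorem 1, every estimator satisfies*
$$
\sup_{\boldsymbol\Omega_0\in\mathcal U_{q,r}(s,M)}E\inf_{\boldsymbol\Omega\in\mathcal I(\boldsymbol\Omega_0)}\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_2\ge c\min\{1,\sqrt{p/n}\}.
$$

*(b) Fix $0<\varepsilon<1$ and let $N$ be a power of two. Consider Gaussian graphical models with $N$ observed and $N-1$ hidden nodes, all degrees at most $C_0\varepsilon^{-4}$, and precision eigenvalues in $[1-\varepsilon,1+\varepsilon]$. The minimax spectral risk for the observed covariance matrix, and for its inverse, is of order $\min\{1,\sqrt{N/n}\}$, with constants depending only on $\varepsilon$.*

Part (a) shows that a linear sample size is needed even to approach *some* network compatible with the true distribution. Part (b) concerns the observed marginal only and does not impose the identifiability conditions of Chandrasekaran, Parrilo and Willsky (2012).

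The matrix $\ell_1$-norm is more demanding still (proved in Supplementary Text S5).

**Theorem 2.** *Under the assumptions of Theorem 1, with $C_r$ sufficiently large,*
$$
c\min\Big\{1,\frac p{\sqrt n}\Big\}\le\mathcal R_1\le\frac{Cp}{\sqrt n}.
$$
*In particular, $\mathcal R_1\to0$ if and only if $n/p^2\to\infty$.*

For bounded degree and length, entrywise consistency requires only $n\gg\log p$, but the rate changes. Define
$$
\rho_r=\frac{r-1}{r+1},\qquad \beta(x)=\frac{2\log(1/\rho_r)}{\log x+2\log(1/\rho_r)}.
$$

**Theorem 3.** *Let $q=0$. Fix $r>1$, $m\ge2$, $s\ge6m$ and $M\ge r\sqrt s$, so that the matrix $\ell_1$-constraint is inactive. If $\log p\le n$, then*
$$
\mathcal R_{\max}\le C\Big(\frac{\log p}n\Big)^{\min\{1/2,\ \beta(ms)\}}.
$$
*If in addition $d\ge n^3$ and $n$ is sufficiently large, then*
$$
\mathcal R_{\max}\ge c\Big(\frac{\log p}n\Big)^{\beta(\lfloor s/(3m)\rfloor)}.
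$$
*Here the constants depend on $r$, $m$ and $s$.*

Theorem 3 is proved in Supplementary Text S6. The exponent in the lower bound is less than $1/2$ once $\lfloor s/(3m)\rfloor>\rho_r^{-2}$. In that case, the first term of (1.1) does not bound the error of estimating $\boldsymbol\Omega_c$. As $s\to\infty$ with $m$ and $r$ fixed, both exponents equal $\{2+o(1)\}\log(1/\rho_r)/\log s$.

Finally, the Frobenius bound extends to vectors of any length (proved in Supplementary Text S7).

**Theorem 4.** *For all $n,s,M\ge1$ and $m,d\ge2$, there is an estimator with*
$$
\sup_{\boldsymbol\Omega_0\in\mathcal U_{0,r}(s,M)}\frac1pE\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_c\|_{\rm F}^2\le\frac{Cs\log(np)}n.
$$

## 4. Conclusion

A length condition in the theory of multiple compositional vectors does more than control identification. Without one, the identifiable matrix itself can require order $p$ samples in the spectral norm and order $p^2$ samples in the matrix $\ell_1$-norm. This happens for bounded-degree, nearly isotropic Gaussian networks, although logarithmically many samples still suffice for consistency in the entrywise and normalized Frobenius norms.

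Our lower bounds do not cover vectors that are long relative to the sparsity radius, and the constants $14$ and $C_r$ have not been optimized. The exponents in Theorem 3 agree only to first order in large $s$. The estimators used for Theorems 3 and 4 involve exhaustive search.

## Supplementary Material

### S1. Proof of Proposition 1

We use Theorem 1.1 of Marcus, Spielman and Srivastava (2015). For every size and every $k\ge3$, it provides a sum $\mathbf S$ of $k$ permutation matrices whose operator norm on $\mathbf 1^\perp$ is at most $2\sqrt{k-1}$. The matrix $(\mathbf S+\mathbf S^\top)/(2k)$ is then symmetric and doubly stochastic. It has at most $2k$ nonzero entries per row and norm at most $\delta=2/\sqrt k$ on $\mathbf 1^\perp$. Take $k=\lceil(24/\varepsilon)^2\rceil$, so that $\delta\le\varepsilon/12$.

**Construction.** Write $N=2^T$ and $N_t=N/2^t$. Put $\boldsymbol u_t=\mathbf 1_{N_t}/\sqrt{N_t}$ and $\mathbf P_t=\boldsymbol u_t\boldsymbol u_t^\top$. For $1\le t\le T$, let $\mathbf A_t$ be a matrix of order $N_t$ as above, so that $\|\mathbf A_t-\mathbf P_t\|_2\le\delta$. Define $\mathbf J_t:\mathbb R^{N_{t-1}}\to\mathbb R^{N_t}$ by
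$$
(\mathbf J_t\boldsymbol x)_i=(x_{2i-1}+x_{2i})/\sqrt2.
$$
Then $\|\mathbf J_t\|_2=1$ and $\mathbf J_t^\top\boldsymbol u_t=\boldsymbol u_{t-1}$.

The observed variable is $\boldsymbol y\in\mathbb R^N$. The hidden variables are $\boldsymbol x_t\in\mathbb R^{N_t}$ for $1\le t\le T$, with $N-1$ coordinates in total. Set $\boldsymbol x_0=\sqrt\theta\,\boldsymbol y$ and
$$
\boldsymbol f_t=\mathbf A_t\mathbf J_t\boldsymbol x_{t-1}-(\mathbf I-\mathbf A_t)\boldsymbol x_t\quad(1\le t\le T),\qquad \boldsymbol f_{T+1}=\boldsymbol x_T.
$$
Let $\mathbf F$ be the matrix of the map $(\boldsymbol y,\boldsymbol x_1,\ldots,\boldsymbol x_T)\mapsto(\boldsymbol f_1,\ldots,\boldsymbol f_{T+1})$, and define
$$
\boldsymbol\Psi=\mathrm{diag}(\mathbf I_N,\mathbf 0)+\mathbf F^\top\mathbf F.
$$
If $T=0$, then $\boldsymbol\Psi=1+\theta$ and there is nothing to prove. Assume $T\ge1$.

**Part (a).** The matrix $\mathbf F$ has at most $6k+1$ nonzero entries per row and $4k+1$ per column. Hence $\boldsymbol\Psi$ has at most $(6k+1)(4k+1)+1\le C_0\varepsilon^{-4}$ per row.

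**Part (b).** The absolute row sums of $\mathbf F$ are at most $2+\sqrt2$, and its absolute column sums are at most $2+1/\sqrt2$. Therefore
$$
\|\boldsymbol\Psi-\mathbf I\|_1\le1+(2+\sqrt2)(2+1/\sqrt2)=6+3\sqrt2.
$$
Let $\mathbf F_0$ be obtained from $\mathbf F$ by replacing each $\mathbf A_t$ with $\mathbf P_t$. For $t\le T$, its $t$th output has squared norm
$$
(\boldsymbol u_{t-1}^\top\boldsymbol x_{t-1})^2+\|\boldsymbol x_t\|_2^2-(\boldsymbol u_t^\top\boldsymbol x_t)^2.
$$
Its last output has squared norm $(\boldsymbol u_T^\top\boldsymbol x_T)^2$, since $N_T=1$. The sum telescopes, giving $\mathbf F_0^\top\mathbf F_0=\mathrm{diag}(\theta\mathbf P_0,\mathbf I)$.

The $t$th output of $\mathbf F-\mathbf F_0$ is $(\mathbf A_t-\mathbf P_t)(\mathbf J_t\boldsymbol x_{t-1}+\boldsymbol x_t)$, so $\|\mathbf F-\mathbf F_0\|_2\le2\delta$. As $\|\mathbf F_0\|_2\le1$,
$$
\|\boldsymbol\Psi-\mathbf I\|_2\le\theta+4\delta+4\delta^2\le\theta+6\delta\le\varepsilon.
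$$

**Part (c).** By the variational formula for a Schur complement,
$$
\boldsymbol y^\top\mathrm{Sc}(\boldsymbol\Psi)\boldsymbol y=\|\boldsymbol y\|_2^2+\min_{\boldsymbol x_1,\ldots,\boldsymbol x_T}\sum_{t=1}^{T+1}\|\boldsymbol f_t\|_2^2.
$$
Since $\boldsymbol u_1^\top\boldsymbol f_1=\boldsymbol u_0^\top\boldsymbol x_0$, the minimum is at least $\theta(\boldsymbol u_0^\top\boldsymbol y)^2$.

The range of $\mathbf I-\mathbf A_t$ is $\boldsymbol u_t^\perp$. Choose successively $\boldsymbol x_t=(\mathbf I-\mathbf A_t)^+\mathbf A_t\mathbf J_t\boldsymbol x_{t-1}$. Then $\boldsymbol x_t\perp\boldsymbol u_t$ and
$$
\boldsymbol f_t=\mathbf P_t\mathbf A_t\mathbf J_t\boldsymbol x_{t-1}=(\boldsymbol u_{t-1}^\top\boldsymbol x_{t-1})\boldsymbol u_t.
$$
Thus $\boldsymbol f_2,\ldots,\boldsymbol f_T$ vanish. Also $\boldsymbol f_{T+1}=\boldsymbol x_T=0$, because $\boldsymbol x_T\perp\boldsymbol u_T$ in dimension one. The value $\theta(\boldsymbol u_0^\top\boldsymbol y)^2$ is therefore attained. ∎

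### S2. Proof of Proposition 2

Take a complete $B$-ary tree of depth $\ell$. Its leaves are the nodes $1,\ldots,N$, and its internal nodes are hidden. Add node $0$ as a parent of the root. There are at most $2N$ nodes.

Define $\boldsymbol\Gamma$ as follows. The row of an internal node has entry $\rho/\sqrt B$ at each of its children. Row $0$ has entry $b\rho^{-\ell}$ at the root. All other entries vanish. The rows have disjoint supports and Euclidean norm at most $\rho$, so $\|\boldsymbol\Gamma\|_2\le\rho$.

Set $\boldsymbol\Psi=(\mathbf I-\boldsymbol\Gamma)^\top(\mathbf I-\boldsymbol\Gamma)$. The eigenvalue bounds follow. A node is adjacent only to its parent, siblings and children, which completes (a).

Under $N(\mathbf 0,\boldsymbol\Psi^{-1})$, the vector $\boldsymbol y-\boldsymbol\Gamma\boldsymbol y$ is standard normal. Substituting down the tree shows that each leaf enters $y_0$ with coefficient $b\rho^{-\ell}(\rho/\sqrt B)^\ell=b/\sqrt N$. The remainder is independent of the leaves and has variance $\sigma^2\ge1$. Moreover, $\sigma^2+b^2=(\boldsymbol\Psi^{-1})_{00}\le(1-\rho)^{-2}$. This proves (b).

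For (c), write $\boldsymbol\Psi-\mathbf I=\boldsymbol\Gamma^\top\boldsymbol\Gamma-\boldsymbol\Gamma-\boldsymbol\Gamma^\top$. Column $0$ of $\boldsymbol\Gamma$ vanishes, which gives the first claim. If $\rho=B^{-1/2}$, all row and column sums of $\boldsymbol\Gamma$ are at most one, which gives the second. ∎

### S3. Proof of Lemma 1

The columns of $\mathbf W$ are orthonormal, which gives (a). Part (b) follows because their supports are disjoint and $\|\boldsymbol w_j\|_1\le\sqrt m$.

For (c), take $\boldsymbol y\in\mathcal V$ and $\boldsymbol z\in\mathcal V^\perp$, and put $\boldsymbol a=(\mathbf W_O^\top\boldsymbol y,\mathbf W_L^\top\boldsymbol z)$. Then
$$
(\boldsymbol y+\boldsymbol z)^\top\boldsymbol\Omega_0(\boldsymbol y+\boldsymbol z)=\big(\|\boldsymbol y\|_2^2-\|\mathbf W_O^\top\boldsymbol y\|_2^2\big)+\big(\|\boldsymbol z\|_2^2-\|\mathbf W_L^\top\boldsymbol z\|_2^2\big)+\boldsymbol a^\top\boldsymbol\Psi\boldsymbol a.
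$$
The second bracket is nonnegative. It vanishes on the range of $\mathbf W_L$, where $\mathbf W_L^\top\boldsymbol z$ is arbitrary. Minimizing over $\boldsymbol z$ and using (2.2) proves (c) on $\mathcal V$. Both sides of (c) vanish on $\mathcal V^\perp$. ∎

### S4. Proofs of Theorem 1 and Corollary 1

We first record three standard facts.

**(F1)** Suppose the likelihood ratio of a mixture of alternatives has second moment at most $\sqrt2$ under the null. Then the total variation distance is at most $(\sqrt2-1)^{1/2}/2<1/3$, so every test has total error probability at least $2/3$. If every alternative target is at distance at least $\gamma$ from the null target, the maximum risk of any estimator is consequently at least $\gamma/6$. See Tsybakov (2009, Chapter 2).

**(F2)** Let $\Lambda_{\mathbf E}$ be the likelihood ratio of $n$ observations from $N(\mathbf 0,\mathbf I+\mathbf E)$ to $n$ observations from $N(\mathbf 0,\mathbf I)$. If $\|\mathbf E\|_2,\|\mathbf E'\|_2<1$, Gaussian integration gives
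$$
E_0(\Lambda_{\mathbf E}\Lambda_{\mathbf E'})=\det(\mathbf I-\mathbf E\mathbf E')^{-n/2}.
$$

**(F3)** Consider $n$ centered Gaussian observations in dimension $k$ whose covariance has norm at most $r$. For $k\le t\le n$, the spectral error of the sample covariance is at most $C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. For $k\le n$, its expectation is at most $C\sqrt{k/n}$. See Vershynin (2018, Sections 4.6–4.7).

**Upper bound.** Clip the eigenvalues of the sample covariance $\widehat{\boldsymbol\Sigma}_c$ on $\mathcal V$ to $[1/r,r]$, and invert on $\mathcal V$. By Weyl's inequality, clipping at most doubles the spectral error. The error of the inverse is therefore at most $\min\{r,2r^2\|\widehat{\boldsymbol\Sigma}_c-\boldsymbol\Sigma_c\|_2\}$. Now apply (F3).

**The alternatives.** Put $\varepsilon=1-1/r$ and $m'=\lfloor m/2\rfloor$. Let $N$ be the largest power of two with $2N-1\le d$. Then $K=Nm'\ge p/12$. Apply Proposition 1 with
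$$
\theta=\tfrac12\min\{\varepsilon,\sqrt{K/n}\}.
$$
In Lemma 1, give observed node $i$ the vector whose restriction to its block is
$$
(\boldsymbol\xi_i,-\boldsymbol\xi_i)/\sqrt{2m'},\qquad \boldsymbol\xi_i\in\{-1,1\}^{m'}, \tag{S.1}
$$
with a zero appended if $m$ is odd.

The resulting $\boldsymbol\Omega_0$ has eigenvalues in $[1-\varepsilon,1+\varepsilon]\subset[1/r,r]$. Since $m/(2m')\le3/2$,
$$
\|\boldsymbol\Omega_0\|_1\le1+\sqrt{3/2}\,(6+3\sqrt2)<14.
$$
With $D=C_0\varepsilon^{-4}$, Hölder's inequality gives
$$
\max_j\sum_i|\omega_{ij}|^q\le(mD)^{1-q}14^q\le14Dm^{1-q}. \tag{S.2}
$$
Hence $\boldsymbol\Omega_0\in\mathcal U_{q,r}(s,M)$ if $C_r\ge14D$. By Lemma 1(c),
$$
\boldsymbol\Omega_c=\mathbf G+\theta\boldsymbol v\boldsymbol v^\top,\qquad \boldsymbol v=N^{-1/2}\sum_{i\in O}\boldsymbol w_i.
$$

**Lower bound.** Take $\boldsymbol\Omega_0=\mathbf I_p$ as the null, so that $\boldsymbol\Omega_c=\mathbf G$. Draw the $K$ signs of the alternative independently and uniformly. What follows is the usual second-moment calculation for a spike (for example, Berthet and Rigollet, 2013).

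On $\mathcal V$, the alternative covariance is $\mathbf I-\tau\boldsymbol v\boldsymbol v^\top$ with $\tau=\theta/(1+\theta)\le\theta$. For independent draws, $\boldsymbol v^\top\boldsymbol v'$ is an average of $K$ independent signs. Let $\zeta$ be standard normal. By (F2), the second moment is
$$
E\{1-\tau^2(\boldsymbol v^\top\boldsymbol v')^2\}^{-n/2}\le E\exp\{K(\boldsymbol v^\top\boldsymbol v')^2/4\}\le Ee^{\zeta^2/4}=\sqrt2.
$$
The first inequality uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and $n\theta^2\le K/4$. The second holds because the even moments of a normalized sum of signs are at most the Gaussian moments. Every alternative target is at spectral distance $\theta$ from $\mathbf G$, so (F1) gives $\mathcal R_2\ge\theta/6$. This proves Theorem 1.

**Corollary 1.** By (2.3), the set $\mathcal I(\mathbf I_p)$ is at distance at least $\theta/r^4$ from the set $\mathcal I(\boldsymbol\Omega_0)$ of every alternative. Apply (F1) to the test that rejects when the estimator is at distance at least $\theta/(2r^4)$ from $\mathcal I(\mathbf I_p)$. This gives (a).

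For (b), multiply the observed coordinates in Proposition 1 by independent signs. Degrees and eigenvalues are unchanged, and the calculation above applies with $K=N$. The separation is $\theta$ for the precision matrix and $\theta/(1+\theta)$ for the covariance matrix. Clipping gives the matching upper bounds. ∎

### S5. Proof of Theorem 2

The upper bound follows from Theorem 1 and $\|\mathbf A\|_1\le\sqrt p\|\mathbf A\|_2$.

For the lower bound, put $\varepsilon=1-1/r$, $B=\lceil9/\varepsilon^2\rceil$ and $\rho=B^{-1/2}$. Let $\ell$ be the largest integer with $2B^\ell\le d$. Set $N=B^\ell$ and $K=N\lfloor m/2\rfloor$, so that $K\ge p/(6B)$. Apply Proposition 2 with
$$
b=\min\big\{\rho/\sqrt{mN},\ \tfrac12\sqrt{K/n}\big\}.
$$
This choice is admissible, since $b\rho^{-\ell}\le\rho/\sqrt m$.

In Lemma 1, place node $0$ in the first block with $\boldsymbol w_0=(\boldsymbol e_1-\boldsymbol e_2)/\sqrt2$, and use (S.1) for the leaves. Because $\rho\le\varepsilon/3$, the eigenvalues of $\boldsymbol\Omega_0$ lie in $[1/r,r]$. In the maximum in Lemma 1(b), node $0$ contributes at most $1$ and every other node at most $3\sqrt{3/2}$. Thus $\|\boldsymbol\Omega_0\|_1\le5$. By (S.2) with $D=2B+1$, the matrix belongs to $\mathcal U_{q,r}(s,M)$ when $C_r$ is large enough.

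With $\boldsymbol v=N^{-1/2}\sum_{i=1}^N\boldsymbol w_i$, Proposition 2(b) and Lemma 1(c) give
$$
\boldsymbol\Omega_c=\mathbf G-\boldsymbol w_0\boldsymbol w_0^\top+\sigma^{-2}(\boldsymbol w_0-b\boldsymbol v)(\boldsymbol w_0-b\boldsymbol v)^\top. \tag{S.3}
$$
Each of the $K$ signs $\xi$ therefore determines its own entry $-\gamma\xi$ in the first column, where $\gamma=b/(2\sigma^2\sqrt K)$.

Flipping one sign moves $\boldsymbol v$ by $2/\sqrt K$. It changes only the regression of $\boldsymbol w_0^\top\boldsymbol Z$ on the orthogonal directions of $\mathcal V$, which are standard normal. The Kullback–Leibler divergence between the two samples is $2nb^2/(K\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under uniform signs, any estimator thus has mean absolute error at least $\gamma/2$ in each of these $K$ entries. Summing, as in Assouad's lemma, gives
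$$
\mathcal R_1\ge K\gamma/2\ge cb\sqrt K\ge c\min\{1,p/\sqrt n\}.\qquad∎
$$

### S6. Proof of Theorem 3

Write $\rho=\rho_r$ and $\nu=n/\log p\ge1$. In this proof, constants may depend on $r$, $m$ and $s$.

**Lower bound.** We combine Proposition 2 with the random-support argument of Ren et al. (2015). Put $B=\lfloor s/(3m)\rfloor\ge2$. Let $\ell\ge0$ be the largest integer with $(B/\rho^2)^\ell\le\nu$, and set
$$
N=B^\ell,\qquad b^2=\frac{\rho^2N}{12\nu}.
$$
The choice of $\ell$ gives $\rho^{2\ell+2}/B<N/\nu\le\rho^{2\ell}$ and $\rho^{2\ell}\ge\nu^{-\beta(B)}$. Hence
$$
b\le\rho^{\ell+1},\qquad b^2\ge c\nu^{-\beta(B)},\qquad N\le n\le d^{1/3}.
$$

Place node $0$ in the first block. Place the leaves in a uniformly random $N$-subset $S$ of the other blocks, and the hidden nodes in any unused blocks. Give each observed node the vector $(1,-1,0,\ldots,0)/\sqrt2$ on its block. Multiply the matrix from Lemma 1 by $\kappa=(1-\rho^2)^{-1}$.

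Since $\kappa(1-\rho)^2=1/r$ and $\kappa(1+\rho)^2=r$, the result satisfies the eigenvalue bounds. It has at most $m(2B+1)\le s$ nonzero entries per column, so its $\ell_1$-norm is at most $r\sqrt s\le M$. Its compositional precision matrix is $\kappa$ times (S.3).

As the null, take
$$
\boldsymbol\Omega_0=\kappa\big[\mathbf I_p+\{(\sigma^2+b^2)^{-1}-1\}\boldsymbol w_0\boldsymbol w_0^\top\big],
$$
which belongs to the class by Proposition 2(b). The $(1,1)$ entry of $\boldsymbol\Omega_c$ differs between the null and every alternative by
$$
\frac\kappa2\Big(\frac1{\sigma^2}-\frac1{\sigma^2+b^2}\Big)\ge cb^2.
$$

Multiply $\boldsymbol Z$ by $\sqrt\kappa$ and divide its $\boldsymbol w_0$-component by $(\sigma^2+b^2)^{1/2}$. The null covariance on $\mathcal V$ becomes $\mathbf I$. The alternative covariance becomes
$$
\mathbf I+\tau(\boldsymbol w_0\boldsymbol v^\top+\boldsymbol v\boldsymbol w_0^\top),\qquad \tau^2=\frac{b^2}{\sigma^2+b^2}\le b^2\le\frac1{12}.
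$$
For independent draws, $\boldsymbol v^\top\boldsymbol v'=|S\cap S'|/N$. By (F2), the second moment is
$$
E\Big(1-\frac{\tau^2|S\cap S'|}N\Big)^{-n}\le E\,p^{|S\cap S'|/6}\le\exp\Big(\frac{N^2p^{1/6}}{d-1}\Big)\le\exp(Cd^{-1/6}).
$$
The middle step bounds the hypergeometric moment generating function by that of a binomial variable with parameters $N$ and $N/(d-1)$ (Hoeffding, 1963, Theorem 4). For large $n$, the last expression is below $\sqrt2$. Now (F1) gives the lower bound.

**Upper bound.** Since $\|\boldsymbol\Omega_c\|_{\max}\le r$, we may assume that $\nu$ exceeds a large constant. Let $\ell\ge1$ now be the largest integer with $(ms/\rho^2)^\ell\le\nu$, and put $k=2(ms)^{\ell+1}$. Then
$$
\rho^{2\ell}\asymp k/\nu\asymp\nu^{-\beta(ms)}. \tag{S.4}
$$

*Step 1: sparse approximation.* We follow Demko, Moss and Smith (1984). A rescaled Chebyshev polynomial gives a polynomial $g$ of degree at most $\ell-1$ with $|1-xg(x)|\le2\rho^\ell$ on $[1/r,r]$.

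The matrix $\mathbf Q=\mathbf R^\top\boldsymbol\Omega_0\mathbf R/m$ has its spectrum in that interval. It has at most $ms$ nonzero entries per column, including the diagonal. Let $\boldsymbol h_j=\boldsymbol\Omega_c\boldsymbol e_j$ and
$$
\boldsymbol h_j^*=\mathbf G\{\boldsymbol\Omega_0-m^{-1}\boldsymbol\Omega_0\mathbf R\,g(\mathbf Q)\mathbf R^\top\boldsymbol\Omega_0\}\boldsymbol e_j.
$$
This vector lies in $\mathcal V$ and has at most $m\{s+s(ms)^\ell\}\le k$ nonzero entries. By (2.1), $\|\boldsymbol h_j^*-\boldsymbol h_j\|_2\le2r^3\rho^\ell$.

*Step 2: column estimates.* Split the sample into halves, with sample covariances $\widehat{\boldsymbol\Sigma}_1$ and $\widehat{\boldsymbol\Sigma}_2$. Let $\widehat{\boldsymbol h}_j$ minimize $\boldsymbol x^\top\widehat{\boldsymbol\Sigma}_1\boldsymbol x/2-x_j$ over $\boldsymbol x\in\mathcal V$ with at most $k$ nonzero entries. Set it to zero if there is no minimizer.

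Consider the subspaces spanned by one $\boldsymbol h_j$ together with the vectors of $\mathcal V$ supported on a given set of $\min\{2k,p\}$ coordinates. There are at most $p^{2k+1}$ of them. Apply (F3) with $t=4k\log p$. Outside an event of probability at most $2p^{-k}$, the compression of $\widehat{\boldsymbol\Sigma}_1-\boldsymbol\Sigma_c$ to each such subspace has norm at most $\eta=C\sqrt{k/\nu}\le1/(2r)$. In particular, the minimizers exist.

Put $\boldsymbol\delta_j=\widehat{\boldsymbol h}_j-\boldsymbol h_j$ and $\boldsymbol\delta_j^*=\boldsymbol h_j^*-\boldsymbol h_j$. For $\boldsymbol x\in\mathcal V$, we have $x_j=\boldsymbol x^\top\boldsymbol\Sigma_c\boldsymbol h_j$. Comparing the objective at $\widehat{\boldsymbol h}_j$ and $\boldsymbol h_j^*$ therefore gives
$$
\tfrac12\boldsymbol\delta_j^\top\widehat{\boldsymbol\Sigma}_1\boldsymbol\delta_j\le\tfrac12\boldsymbol\delta_j^{*\top}\widehat{\boldsymbol\Sigma}_1\boldsymbol\delta_j^*+(\boldsymbol\delta_j^*-\boldsymbol\delta_j)^\top(\widehat{\boldsymbol\Sigma}_1-\boldsymbol\Sigma_c)\boldsymbol h_j.
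$$
It follows that
$$
\frac{\|\boldsymbol\delta_j\|_2^2}{4r}\le r\|\boldsymbol\delta_j^*\|_2^2+r\eta\big(\|\boldsymbol\delta_j^*\|_2+\|\boldsymbol\delta_j\|_2\big).
$$
By (S.4), $\max_j\|\boldsymbol\delta_j\|_2^2\le C\nu^{-\beta(ms)}$.

*Step 3: bias correction.* As in Janková and van de Geer (2015), set
$$
\widehat\omega_{ij}=(\widehat{\boldsymbol h}_i)_j+(\widehat{\boldsymbol h}_j)_i-\widehat{\boldsymbol h}_i^\top\widehat{\boldsymbol\Sigma}_2\widehat{\boldsymbol h}_j.
$$
Expanding and using (2.1),
$$
\widehat\omega_{ij}-(\boldsymbol\Omega_c)_{ij}=-\boldsymbol\delta_i^\top\boldsymbol\Sigma_c\boldsymbol\delta_j-\widehat{\boldsymbol h}_i^\top(\widehat{\boldsymbol\Sigma}_2-\boldsymbol\Sigma_c)\widehat{\boldsymbol h}_j.
$$
Condition on a first half for which Step 2 applies. The first term is at most $C\nu^{-\beta(ms)}$ in absolute value. The second is an average of independent centered variables with bounded subexponential norm. By Bernstein's inequality, its expected maximum over the $p^2$ pairs is at most $C\nu^{-1/2}$.

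Finally, clip each $\widehat\omega_{ij}$ to $[-r,r]$, which cannot increase the error. The exceptional event then contributes at most $4rp^{-k}$. This is $O(\nu^{-1/2})$ because $k\asymp\nu^{1-\beta(ms)}$. ∎

### S7. Proof of Theorem 4

We use the classical method of maximum likelihood over a finite net. Partition $[-r,r]$ into intervals of length at most $1/(n^2p)$. Group the members of $\mathcal U_{0,r}(s,M)$ by their support and by the intervals containing their nonzero entries, and choose one representative from each group. The resulting set $\mathcal N$ satisfies
$$
\log|\mathcal N|\le ps\log p+ps\log(2rn^2p+1)\le Cps\log(np).
$$
Let $\widehat{\boldsymbol\Omega}$ be the compositional precision matrix of a member of $\mathcal N$ that maximizes the observed likelihood.

First suppose the truth belongs to $\mathcal N$. Consider a competitor $\boldsymbol\Omega_c'$, and let $\mu_i\in[r^{-2},r^2]$ be the eigenvalues of $\boldsymbol\Sigma_c^{1/2}\boldsymbol\Omega_c'\boldsymbol\Sigma_c^{1/2}$ on $\mathcal V$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that the competitor's likelihood is at least the true one is at most
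$$
\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{n/2}\le\exp\Big\{-cn\sum_i(\mu_i-1)^2\Big\}\le\exp\big(-cn\|\boldsymbol\Omega_c'-\boldsymbol\Omega_c\|_{\rm F}^2\big).
$$
A union bound and integration of the tail give $E\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_c\|_{\rm F}^2\le C(1+\log|\mathcal N|)/n$.

A general truth is within Frobenius distance $n^{-2}$ of its representative. By (2.3), their targets differ by at most $r^4n^{-2}$. The Kullback–Leibler divergence between their samples is thus at most $Cn^{-3}$, and the total variation distance is at most $Cn^{-3/2}$. The normalized loss is bounded by $r^2$, so replacing the truth by its representative changes the risk by $O(1/n)$. ∎
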